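# Capacity Costs: Limits of Local and Parallel Approximation of Hypergraph Support Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity levels are recursive hypergraph cores in which each supporting hyperedge needs a representative of limited capacity. They are computed by a global fixed-point iteration. We determine how much of this computation a local method can replace. For graph cores, local and parallel approximation both have threshold factor 2. For capacity levels the threshold is quadratic. With unit capacity and zero lag, level at most $k$ can be distinguished from level at least $K>k$ in $O_k(\log n)$ rounds if $K>k(k+3)/2$. Otherwise this takes radius $\Omega_k(n)$. For fixed $k\ge2$ and $K$, the problem is in NC above that value and P-complete below it. For every fixed lag $a$ and capacity $b$, with hyperedge size unrestricted, the best worst-case approximation factor at radius $8\ln n\le\ell\le n$ is $\Theta(1+\min\{\sqrt{n/\ell},\,n/(a\ell^2)\})$, and approximation within any constant factor is P-hard. In particular, a constant-factor estimate of the lag-one levels used for hyperedge prediction needs radius $\Theta(\sqrt n)$. Without capacities, radius $O(\log n)$ suffices.

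## 1 Introduction

A node's position in a hypergraph can be summarized by the support it receives from other well-supported nodes. *Capacity Counts* (Anonymous, n.d.) measures this support by a matching: each hyperedge needs a representative, and a member can represent at most $b$ hyperedges. That paper proves that the resulting levels can be 6 and 8 on hypergraphs with the same pairwise projection and count levels. It also proves that removing one member changes a level by at most $b$. The levels are computed by a descending iteration, for which it gives no rate, and are then passed to a two-layer network. We ask whether an early iterate, a deeper network, or a fast parallel algorithm could supply approximately the same values.

For ordinary cores the answer is yes, within any factor above 2. A small example shows why capacity changes this. Suppose $k$ people attend $k^2$ events together, each event has a different guest, and each person is a guest at $k$ other events. While the guests are eligible, each person has at least $k^2$ assignable events. If the guests become ineligible, the events remain, but at most $2k-1$ can be assigned. The $k$ people may then become ineligible themselves, which affects $k^2$ further guest appearances. A drop from order $k^2$ to order $k$ can therefore travel a long way without weakening.

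We show that this is the worst case and find its exact size. At unit capacity and zero lag, the largest level that can be confused locally with level $k$ is
$$T(k)=\frac{k(k+3)}2 .$$
The upper bound comes from an allocation inequality for ordered graphs. We then determine, up to constants, the best approximation factor at every radius from $8\ln n$ to $n$, for each fixed lag and capacity. Finally, we show that for fixed $k\ge2$ parallel computation has the same threshold $T(k)$, leaving undecided only the threshold value itself. All results are worst-case statements about the levels, and none concerns predictive accuracy.

## 2 Related work

**Recursive support.** Generalized cores replace degree by a monotone node function (Batagelj & Zaveršnik, 2002). Descending iterations for graph cores were studied by Montresor et al. (2013) and Lü et al. (2016), and a hypergraph variant by Arafat et al. (2023). The lag comes from the D-chains of Chen et al. (2019). Their deletion algorithm determines small levels in few rounds, and Lemma 6(ii) adapts this observation. One step of Theorem 2 reuses the member-removal argument of *Capacity Counts*.

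**Local and parallel approximation.** The closest results concern graphs. Anderson & Mayr (1984) showed that the largest minimum degree of a subgraph can be approximated in NC within any factor above 2, and within no factor below 2 unless P = NC. Chan et al. (2021) showed that logarithmically many rounds of the descending iteration approximate every core number within $2+\eta$. Recent work studies ordinary cores under bandwidth limits (Blin et al., 2026) and structural parameters (Couto & Fernandes, 2026). We know of no earlier approximation threshold for capacity levels.

**Proof techniques.** Without its order-dependent term, Lemma 7 follows from the weighted Caro–Wei bound (Sakai et al., 2003). That term is what makes our threshold exact. Our hardness proof takes its pattern-exclusion step, and the idea of descending a circuit while tracking a few hypotheses, from Kozachinskiy & Podolskii (2020).

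## 3 Capacity levels and local estimators

### 3.1 Support levels

Let $H=(V,\mathcal E)$ have $n\ge2$ nodes, no repeated hyperedges, and no hyperedge of size below two. For $U\subseteq V$, an *assignment at $v$* gives some hyperedges $e\ni v$ a representative in $(e\cap U)\setminus\{v\}$, using each member at most $b$ times. Write $\nu_b(v;U)$ for the largest size of an assignment. For integers $a\ge0$ (the lag) and $b\ge1$ (the capacity), put
$$F_{a,b}(x)_v=\max\{K\ge0:\ \nu_b(v;\{u:x_u\ge K-a\})\ge K\}.$$
Since $\nu_b$ is monotone in $U$,
$$F_{a,b}(x)_v\ge K\iff \nu_b(v;\{u:x_u\ge K-a\})\ge K. \tag{1}$$

Let $x^{(0)}$ be the degree vector and $x^{(t+1)}=F_{a,b}(x^{(t)})$. The map is monotone and bounded by the degrees, so the iterates decrease to a fixed point $R_{a,b}$, the *capacity level*. By induction on $t$, every $y$ with $y\le F_{a,b}(y)$ satisfies $y\le R_{a,b}$. In particular $R_{0,b}\le R_{a,b}$. The *count level* $C_a$ is obtained by taking $b>|\mathcal E|$. *Capacity Counts* uses $a=1$ and $b\in\{1,2\}$.

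A *cover* for $(v,U)$ is a set $\mathcal A$ of hyperedges through $v$ and a set $D\subseteq U\setminus\{v\}$ such that $(e\cap U)\setminus\{v\}\subseteq D$ whenever $v\in e\notin\mathcal A$. By max-flow/min-cut (Ford & Fulkerson, 1956),
$$\nu_b(v;U)=\min_{\text{covers}}\big(|\mathcal A|+b|D|\big). \tag{2}$$

### 3.2 Local estimators

Two nodes are at distance one if they share a hyperedge. The *radius-$\ell$ view* of $v$ consists of $n$, the root $v$, and all hyperedges containing a node within distance $\ell$ of $v$, with node names. An *estimator of radius $\ell$* is any function $\hat R$ of this view. It has *factor* $\alpha$ if $R_{a,b}(v)\le\hat R\le\alpha R_{a,b}(v)$ on every input.

The iterate $x^{(\ell)}_v$ has radius $\ell$. So does any network with $\ell$ propagation layers on degree features, whatever its width.

## 4 Approximation thresholds

We first locate the local threshold, then account for lag and radius, and finally drop locality altogether. Proofs are in Appendix A.

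**Theorem 1 (Exact local threshold).** *Let $a=0$ and let $b,k\ge1$ be integers.*

*(i) Let $K>bT(k)$ be an integer and $\varepsilon=(K-bT(k))/(K-bk)$. If $R_{0,b}(v)\le bk$, then $x^{(t)}_v<K$ for every $t\ge2\varepsilon^{-2}\ln n$.*

*(ii) For every $\ell\ge1$, there are two hypergraphs on the same $O_{b,k}(\ell)$ nodes and a root with the same radius-$\ell$ view in both. Its level is at most $bk$ in one and at least $bT(k)$ in the other.*

A node of level at least $K$ always has $x^{(t)}_v\ge K$. So the descending iteration separates $bk$ from $bT(k)+1$ in $O_{b,k}(\log n)$ rounds, while separating $bk$ from $bT(k)$ takes linear radius for any method. For example, at unit capacity, level 10 is quickly told from level 66, but not from level 65.

**Theorem 2 (Accuracy at a given radius).** *Fix $a\ge0$ and $b\ge1$. For $8\ln n\le\ell\le n$, the smallest factor of a radius-$\ell$ estimator of $R_{a,b}$ on $n$-node hypergraphs is*
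$$\Theta\left(1+\min\left\{\sqrt{\frac n\ell},\ \frac n{a\ell^2}\right\}\right).$$
*The second term of the minimum is omitted when $a=0$. The constants depend only on $a$ and $b$, and the lower bound holds for all $1\le\ell\le n$.*

At lag one, the factor has order $\sqrt{n/\ell}$ up to radius $n^{1/3}$, and order $n/\ell^2$ from there to radius $\sqrt n$. The lower bound uses a pair of hypergraphs. Their disjoint union contains two roots with isomorphic views, so standardizing features over all nodes does not help a permutation-equivariant network.

Both the capacity constraint and large hyperedges are needed for this behavior.

**Proposition 3 (Counts and small hyperedges).** *Fix $a\ge0$, $b\ge1$, $r\ge2$ and $0<\eta\le1$. The iteration for $C_a$ has factor $2+\eta$ after $O(\eta^{-2}\log n)$ rounds on all hypergraphs. If hyperedges have size at most $r$, the iteration for $R_{a,b}$ has factor $r+\eta$ after $O(r\eta^{-2}\log n)$ rounds. On that class, every estimator of $R_{a,b}$ of radius $o(\sqrt n)$ has factor at least $r-o(1)$.*

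The upper bounds extend the usual averaging argument for graph cores. Each round of the count iteration is in NC, so count levels also have an NC approximation within $2+\eta$.

**Theorem 4 (Parallel threshold).** *(i) Fix integers $b\ge1$, $k\ge2$ and $K>bk$. Distinguishing $R_{0,b}(v)\le bk$ from $R_{0,b}(v)\ge K$ is in $\mathrm{NC}^2$ if $K>bT(k)$. It is P-complete under logspace reductions if $K\le b(T(k)-1)$.*

*(ii) For all fixed $a\ge0$, $b\ge1$ and $\alpha\ge1$, approximating $R_{a,b}(v)$ within factor $\alpha$ is P-hard when hyperedge size is unrestricted.*

The factor 2 is a real obstacle for a reduction. The rank $\nu_b(v;\cdot)$ is subadditive. If losing either of two disjoint member sets lowers it to $k$, then it was at most $2k$, so a node cannot act as an AND gate across a larger gap. We avoid AND gates by simulating statements about tuples of circuit gates. For each false statement, at most one of its premises is true.

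## 5 Conclusion

Capacity replaces the factor-two threshold of ordinary cores by a quadratic one. At zero lag and unit capacity, the descending iteration attains the exact local threshold $T(k)$. At lag one, constant-factor estimates need radius of order $\sqrt n$ and cannot be computed in NC unless P = NC. Two boundary cases remain open: the exact local threshold at levels not divisible by $b$, and the parallel complexity for $b(T(k)-1)<K\le bT(k)$. At unit capacity, the latter is the single value $K=T(k)$.

## References

R. Anderson and E. W. Mayr. A P-complete problem and approximations to it. Technical Report STAN-CS-84-1014, Stanford University, 1984.

Anonymous. Capacity Counts: Learning to predict hyperedges. Manuscript under review, n.d.

N. A. Arafat, A. Khan, A. K. Rai, and B. Ghosh. Neighborhood-based hypergraph core decomposition. arXiv:2301.06426, 2023.

V. Batagelj and M. Zaveršnik. Generalized cores. arXiv:cs/0202039, 2002.

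L. Blin, Y. S. Couto, C. G. Fernandes, P. Fraigniaud, M. Kiwi, P. Montealegre, and I. Rapaport. Lower bounds for the distributed computation of degeneracy and k-core. arXiv:2611.21511, 2026.

T.-H. H. Chan, M. Sozio, and B. Sun. Distributed approximate k-core decomposition and min–max edge orientation: Breaking the diameter barrier. *Journal of Parallel and Distributed Computing*, 147, 2021.

R. X. F. Chen, C. M. Reidys, and A. C. Bura. D-chain tomography of networks: A new structure spectrum and an application to the SIR process. *SIAM Journal on Applied Dynamical Systems*, 18(4), 2019.

Y. S. Couto and C. G. Fernandes. Sub-polynomial parameterized complexity of k-core. arXiv:2609.25419, 2026.

L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8, 1956.

A. Kozachinskiy and V. Podolskii. Multiparty Karchmer–Wigderson games and threshold circuits. arXiv:2002.07444, 2020.

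R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 7(1), 1975.

L. Lü, T. Zhou, Q.-M. Zhang, and H. E. Stanley. The H-index of a network node and its relation to degree and coreness. *Nature Communications*, 7, 2016.

A. Montresor, F. De Pellegrini, and D. Miorandi. Distributed k-core decomposition. *IEEE Transactions on Parallel and Distributed Systems*, 24(2), 2013.

S. Sakai, M. Togasaki, and K. Yamazaki. A note on greedy algorithms for the maximum weighted independent set problem. *Discrete Applied Mathematics*, 126, 2003.

## A Proofs and constructions

Throughout, $\lambda=\binom{k+1}2$, so that $T(k)=k+\lambda$. We write $z_+=\max\{z,0\}$.

### A.1 Fixed-point tools

**Lemma 5.** *(i) If $\nu_b(v;U)\ge K$ for all $v\in U$, then $R_{a,b}\ge K$ on $U$.*

*(ii) Give each $v\in W\subseteq V$ an integer stage $\tau(v)\ge0$. Suppose $\nu_b(v;V\setminus\{u\in W:\tau(u)<\tau(v)\})\le\kappa$ for all $v\in W$. Then $R_{a,b}(v)\le\kappa+a\tau(v)$ on $W$.*

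*Proof.* For (i), the vector $y=K\mathbf 1_U$ satisfies $y\le F_{a,b}(y)$. For (ii), use induction on the stage. At threshold $K=\kappa+a\tau(v)+1$, nodes of earlier stages have level below $K-a$. By (1), $R_{a,b}(v)<K$. □

**Lemma 6.** *Let $x^{(t)}$ be the iterates at lag $a$, and $\bar x^{(t)}$ those at lag zero.*

*(i) $x^{(t)}_v\le\bar x^{(t)}_v+at$.*

*(ii) If $R_{a,b}(v)\le at$, then $x^{(t)}_v=R_{a,b}(v)$.*

*Proof.* Claim (i) is an equality at $t=0$. Let $K=x_v^{(t+1)}$. By induction, members with $x_u^{(t)}\ge K-a$ have $\bar x_u^{(t)}\ge K-a(t+1)$. They represent $K$ hyperedges at $v$, so $\bar x_v^{(t+1)}\ge K-a(t+1)$.

For (ii), we show that $x_v^{(t)}\ge K$ and $K\le at+1$ imply $R_{a,b}(v)\ge K$. At $t=0$ this holds because every nonisolated node has level at least one, by Lemma 5(i). For $t\ge1$, members with $x_u^{(t-1)}\ge K-a$ have $R_{a,b}(u)\ge K-a$ by induction, and (1) gives the claim. If $R_{a,b}(v)\le at$, taking $K=R_{a,b}(v)+1$ shows that $x_v^{(t)}\le R_{a,b}(v)$. □

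### A.2 An allocation inequality

**Lemma 7.** *Let $G$ be a graph with $L$ edges on a linearly ordered vertex set, and let $B_v$ be the number of earlier neighbors of $v$. Let $\mu$ be a nonnegative weight function on a finite set $\Omega$. Suppose the sets $S_v\subseteq\Omega$ are disjoint for distinct nonadjacent vertices, and that integers $k_v\ge0$ satisfy*
$$\mu(S_v)+B_v\ge\binom{k_v+1}2\quad\text{for all }v. \tag{3}$$
*Then $\mu(\Omega)+L\ge\sum_vk_v$.*

*Proof.* We use induction on the number of vertices; the empty case is trivial. Let $h=\min_vk_v$, and let $u$ be the **last** vertex with $k_u=h$. Every later vertex has $k_v\ge h+1$. Note that replacing $k_v$ by $(k_v-1)_+$ lowers the right side of (3) by exactly $k_v$.

Suppose first that $\mu(S_u)\ge h$. Remove total weight $h$ from the points of $S_u$, delete $u$, and replace $k_v$ by $(k_v-1)_+$ at each neighbor of $u$. Nonneighbors are unaffected. At an earlier neighbor, the left side of (3) falls by at most $h\le k_v$. At a later neighbor, it falls by at most $h+1\le k_v$. So (3) still holds. The quantity $\mu(\Omega)+L$ has fallen by $h+\deg u$, and $\sum_vk_v$ has fallen by at most that amount. Induction finishes this case.

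Now suppose that $\mu(S_u)<h$. Then $B_u>\binom h2\ge h-1$, so $B_u\ge h$. Delete $u$ and lower $k_v$ by one at each later neighbor. There the left side of (3) falls by $1\le k_v$, so (3) still holds. If $u$ had $j$ later neighbors, then $L$ has fallen by $B_u+j$ and $\sum_vk_v$ by $h+j\le B_u+j$. Induction again finishes. □

### A.3 Proof of Theorem 1(i)

**Ordering the low nodes.** Fix an integer $\kappa\ge1$. Let $W=\{v:R_{0,b}(v)\le\kappa\}$ and $V^*=V\setminus W$. By (1), $\nu_b(v;V^*)>\kappa$ for $v\in V^*$. Hence every nonempty $X\subseteq W$ contains a node with $\nu_b(v;X\cup V^*)\le\kappa$, since otherwise Lemma 5(i) would give level above $\kappa$ on $X$.

Removing such nodes one at a time orders $W$. Place $V^*$ after $W$. By (2), each $v\in W$ has a cover $(\mathcal A_v,D_v)$ for the set of nodes later than $v$, with $|\mathcal A_v|+b|D_v|\le\kappa$.

**Decomposing the support.** Fix a nonempty $X\subseteq W$, and put $N=|X|$ and $U=X\cup V^*$. Let $\Omega=\bigcup_{v\in X}\mathcal A_v$ and $M=|\Omega|$. Form a graph $G$ on $X$ by joining $u<v$ when $v\in D_u$. Define $L$ and $B_v$ as in Lemma 7, and put
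$$S_v=\{e\in\Omega\setminus\mathcal A_v:v\in e\}.$$
Summing the cover sizes gives
$$M+bL\le\kappa N. \tag{4}$$
The cover property at $u$ gives
$$u<v\ \text{ and }\ S_u\cap S_v\ne\varnothing\quad\Longrightarrow\quad v\in D_u. \tag{5}$$
We also have
$$\nu_b(v;U)\le\kappa+bB_v+|S_v|\qquad(v\in X). \tag{6}$$
To see (6), consider an assignment at $v$. At most $|\mathcal A_v|+|S_v|$ of its hyperedges lie in $\Omega$. Let $e\notin\Omega$ have representative $u$. If $u$ is later than $v$, then $u\in D_v$. If $u$ is earlier, then $u\in X$ and $e\notin\mathcal A_u$, so $v\in D_u$. These representatives account for at most $b|D_v|+bB_v$ hyperedges, which proves (6).

**Contraction.** Suppose that, for every nonempty $X\subseteq W$, at least $\delta|X|$ nodes of $X$ have $\nu_b(v;X\cup V^*)<K$. At lag zero, put $X_t=\{v\in W:x_v^{(t)}\ge K\}$. All nodes with $x^{(t)}_u\ge K$ lie in $X_t\cup V^*$, so (1) gives $|X_{t+1}|\le(1-\delta)|X_t|$. Therefore
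$$X_t=\varnothing\quad\text{for }t\ge\delta^{-1}\ln n. \tag{7}$$

**The threshold.** Take $\kappa=bk$. It remains to establish the hypothesis of (7) with $\delta=\varepsilon^2/2$. Put
$$\Lambda=K-bk,\qquad\theta=1-\varepsilon=b\lambda/\Lambda,\qquad Z=\{v\in X:\nu_b(v;U)<K\}.$$
By (6), each $v\in X\setminus Z$ has $|S_v|+bB_v\ge\Lambda$. Give every element of $\Omega$ weight $\theta/b$. For these $v$,
$$\mu(S_v)+B_v\ge\frac\theta b\big(|S_v|+bB_v\big)\ge\lambda .$$
By (5), Lemma 7 applies with $k_v=k$ on $X\setminus Z$ and $k_v=0$ on $Z$. It gives $\theta M+bL\ge bk(N-|Z|)$. Subtracting this from (4) yields
$$\varepsilon M\le bk|Z|. \tag{8}$$

Since $|D_u|\le k$, (5) shows that each hyperedge lies in at most $k+1$ of the sets $S_v$. Using (4) and (8),
$$\Lambda(N-|Z|)\le\sum_{v\in X}\big(|S_v|+bB_v\big)\le(k+1)M+bL\le\frac{bk^2}{\varepsilon}|Z|+bkN .$$
Now $bk\le\theta\Lambda$ and $bk^2\le2\theta\Lambda$. Dividing by $\Lambda$ gives
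$$\varepsilon N\le\Big(1+\frac{2\theta}\varepsilon\Big)|Z|\le\frac2\varepsilon|Z|.$$
Thus $|Z|\ge\varepsilon^2N/2$, as required. □

### A.4 Blocks and the proof of Theorem 1(ii)

Call $U$ *$K$-supported* if $\nu_1(v;U)\ge K$ for all $v\in U$. Call $W$ *$k$-peelable* if it can be ordered so that $\nu_1(v;V\setminus\{\text{nodes of }W\text{ before }v\})\le k$ for all $v\in W$.

The next operation passes from unit capacity and zero lag to general parameters. For $m\ge1$, form $H[m]$ by replacing each node with $m$ twins. Replace each hyperedge with $bm$ copies, each consisting of all twins of its members and one new private node.

**Lemma 8.** *Let $H$ have $n$ nodes and let $k\ge1$. In $H[m]$, twins of nodes in a $K$-supported set have $R_{a,b}\ge bmK$. Twins of nodes in a $k$-peelable set have $R_{a,b}\le bmk+b(m-1)+an$.*

*Proof.* If $u$ represents $e$ in $H$, assign the $bm$ copies of $e$ to the twins of $u$, with $b$ copies each. Lemma 5(i) gives the first claim.

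For the second, give private nodes stage zero; they have degree one. Give the twins of the $i$-th peeled node $v$ stage $i\le n$. In $H$, take a cover $(\mathcal A,D)$ at $v$ for the nodes not yet peeled, with $|\mathcal A|+|D|\le k$. Once earlier stages are excluded, a twin of $v$ is covered by the copies of $\mathcal A$, the twins of $D$, and the other $m-1$ twins of $v$. This cover has value at most $bmk+b(m-1)$ in (2). Apply Lemma 5(ii). □

**Blocks.** A *block* is a set $Q=\{q_0,\dots,q_k\}$ with a set of outside nodes called its *feeders*. Its hyperedges are all pairs in $Q$ and the sets $Q\cup\{u\}$, one for each feeder $u$. We allow $q_j$ to lie in at most $j$ further hyperedges. Two properties follow.

- **(B1)** If $U$ contains $Q$ and $f$ feeders, then $\nu_1(q_j;U)\ge k+f$. Each pair is represented by its other member, and each feeder represents its own hyperedge.
- **(B2)** If $U$ omits the feeders and $q_0,\dots,q_{j-1}$, then $\nu_1(q_j;U)\le k$. A cover consists of the at most $j$ further hyperedges and the $k-j$ later members of $Q$.

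A layer of $w$ blocks can supply $f$ feeders to each of $w'$ new blocks whenever
$$w'\ge k\quad\text{and}\quad w'f\le w\lambda. \tag{9}$$
Indeed, list every node $q_j$ of the layer $j$ times consecutively, which gives $w\lambda$ entries. Deal the first $w'f$ entries cyclically to the new blocks. Since $w'\ge k$, no block receives a node twice.

**The two hypergraphs.** Take layers $0,\dots,\ell+1$, each of $k$ blocks. Blocks in layer zero have no feeders. Every other block receives $\lambda$ feeders from the preceding layer, as (9) permits. Add an isolated node $z$, and call the result $H^-$. By (B2), its node set is $k$-peelable: take $z$ first, then the layers in order, and each block in index order.

Obtain $H^+$ by adding all missing pairs among $z$ and the nodes of layer zero. Each of these nodes now lies in $k(k+1)\ge T(k)$ pairs. By (B1), every other node has rank at least $k+\lambda=T(k)$. So the node set of $H^+$ is $T(k)$-supported.

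Choose the root in layer $\ell+1$. Hyperedges join only equal or consecutive layers, so the added pairs are outside its radius-$\ell$ view. Pass to $H^-[1]$ and $H^+[1]$, naming private nodes consistently and padding $H^-[1]$ with isolated nodes. The views still agree and there are $O_{b,k}(\ell)$ nodes. Lemma 8 with $a=0$ gives levels at most $bk$ and at least $bT(k)$. □

### A.5 Proof of Theorem 2

**A construction with few stages.** For $g,k\ge1$, take layers $0,\dots,2\ell+2$, each consisting of $k$ rows of $g$ nodes. For every row $Q$ in a layer $i\ge1$ and every node $u$ in layer $i-1$, include the hyperedge $Q\cup\{u\}$. This defines $H^-$. Obtain $H^+$ by adding all pairs within the union of the first and last layers. A root $v$ in layer $\ell+1$ has the same radius-$\ell$ view in both.

In $H^-$, use the layer index as the stage. With earlier layers excluded, a node is covered by its at most $k$ hyperedges into the next layer and the $g-1$ other members of its row.

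In $H^+$, a node in an inner layer has $gk$ hyperedges represented by distinct nodes of the preceding layer. It has $k$ more represented in distinct rows of the next layer. A node in an end layer has $2gk-1$ added pairs and at least one hyperedge represented in an inner layer. Since $2gk\ge(g+1)k$, Lemma 5 gives
$$R^{H^-}_{a,b}(v)\le k+b(g-1)+a(\ell+1),\qquad R^{H^+}_{a,b}(v)\ge(g+1)k. \tag{10}$$
There are $(2\ell+3)gk$ nodes, and hyperedges have size at most $g+1$. The factor of any radius-$\ell$ estimator is at least the ratio of the two levels.

**Lower bound.** If $n<2\ell+3$, the claimed bound is a constant and follows from $\alpha\ge1$. Otherwise take $g=k=\lfloor\sqrt{n/(2\ell+3)}\rfloor$ and pad with isolated nodes. The ratio in (10) is $\Omega(\min\{k,k^2/(a\ell)\})$, with $k=\Theta(\sqrt{n/\ell})$.

**Upper bound.** Let the estimator return the largest level consistent with its view. We must bound $R'/R$, where $R$ and $R'$ are the levels of $v$ in two $n$-node hypergraphs $H$ and $H'$ with the same view. The iterates $x_v^{(t)}$ agree in the two hypergraphs for $t\le\ell$, and they bound $R'$ from above. If $R\le a\ell$, Lemma 6(ii) gives $R'\le R$. So assume $R>a\ell$, and in particular $R\ge1$.

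Apply Theorem 1(i) in $H$ with $k=R$ and $K=bR(R+2)$. Then $\varepsilon=1/2$, so we may take $t=\lceil8\ln n\rceil\le\ell$. Lemma 6(i) gives
$$R'\le x_v^{(t)}\le bR(R+2)+at\le4bR^2. \tag{11}$$

Next choose $j\in\{1,\dots,\ell\}$ such that the set $\Gamma$ of nodes at distance exactly $j$ from $v$ has size at most $n/\ell$. These distances agree in $H$ and $H'$. Set $y_u=(R^{H'}_{a,b}(u)-b|\Gamma|)_+$ for nodes at distance below $j$, and $y_u=0$ elsewhere.

If $y_u>0$, take an assignment witnessing the level of $u$ in $H'$, and discard the hyperedges represented in $\Gamma$. At least $y_u$ hyperedges remain. They contain $u$, so they also belong to $H$. Their representatives $w$ are at distance below $j$ from $v$ and satisfy $y_w\ge y_u-a$. Hence $y\le F_{a,b}(y)$ in $H$, which gives
$$R'\le R+bn/\ell. \tag{12}$$

Use (11) when $R\le\sqrt{n/\ell}$ and (12) otherwise. In both cases $R'/R\le1+4b\sqrt{n/\ell}$. If $a\ge1$, then (12) and $R>a\ell$ also give $R'/R\le1+bn/(a\ell^2)$. □

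### A.6 Proof of Proposition 3

Let $v$ be nonisolated and use the notation of Appendix A.3 with $\kappa=R_{a,b}(v)$, so that $v\in W$. If hyperedges have size at most $r$, each element of $\Omega$ lies in at most $r-1$ sets $S_u$, because it belongs to some $\mathcal A_u$. For counts, $b>|\mathcal E|\ge\kappa$ forces every $D_u$ to be empty. By (5), each element then lies in at most one set $S_u$.

Put $\rho=r$ in the first case and $\rho=2$ in the second. By (4) and (6),
$$\sum_{u\in X}\nu_b(u;U)\le\kappa N+bL+(\rho-1)M\le\rho\kappa N .$$
Let $K$ be the least integer above $(\rho+\eta/2)\kappa$. Markov's inequality shows that (7) applies with $\delta=\eta/(2\rho+\eta)$. So $\bar x_v^{(t)}\le(\rho+\eta/2)\kappa$ at $t=\lceil\delta^{-1}\ln n\rceil$.

Let $\ell=\lceil2t/\eta\rceil$. If $\kappa\le a\ell$, then $x_v^{(\ell)}=\kappa$ by Lemma 6(ii). Otherwise $at\le\eta\kappa/2$, and Lemma 6(i) gives $x_v^{(\ell)}\le x_v^{(t)}\le(\rho+\eta)\kappa$.

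For the lower bound, use (10) with $g=r-1$ and $k=\lfloor n/((2\ell+3)g)\rfloor$. If $\ell=o(\sqrt n)$, then $k/(\ell+1)\to\infty$ and the ratio of the two bounds tends to $r$. □

### A.7 Proof of Theorem 4

**Membership.** The levels are computable in polynomial time by iterating max flow. For fixed $K$ and $b$, the test $\nu_b(v;U)\ge K$ has constant-depth, polynomial-size circuits: try all $K$-tuples of hyperedge–member pairs. At lag zero, (1) uses only this test to obtain $\{v:x_v^{(t+1)}\ge K\}$ from $\{v:x_v^{(t)}\ge K\}$. If $K>bT(k)$, then $O(\log n)$ rounds suffice by Theorem 1(i). The problem is therefore in $\mathrm{NC}^2$.

For hardness, fix $k\ge2$ and put $J=T(k)-1=k+\lambda-1$. We reduce from circuit value, which is P-complete under logspace reductions (Ladner, 1975). The circuit has topologically numbered gates. Each is a constant or has one or two inputs. Let $\sigma$ be the vector of true gate values.

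**Statements.** A *statement* is a pair $(A,P)$, where $A$ is a nonempty set of at most $J$ gates and $P\subseteq\{0,1\}^A$. It is *true* if $\sigma|_A\notin P$. Since $J$ is fixed, the number $N$ of statements is polynomial. The *output statement* $(\{\text{output gate}\},\{0\})$ is true exactly when the circuit outputs one.

A statement is *terminal* if all its gates are constants, in which case its truth can be read from the input. Every other statement receives a list of *premises* by the first applicable rule below.

1. If $|P|\ge J$, take its first $J$ patterns $p_1,\dots,p_J$ and list each $(A,P\setminus\{p_i\})$ once. If the statement is true, all these premises are true. If it is false, premise $i$ is true only when $\sigma|_A=p_i$.

2. If $|A|=J$, list $(A\setminus\{g\},P|_{A\setminus\{g\}})$ with multiplicity $J$ for each $g\in A$. If the statement is false, all these premises are false. If it is true, choose for each $p\in P$ a coordinate at which $p$ differs from $\sigma$. Since $|P|<J$, some $g\in A$ is never chosen, and its premise is true.

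3. Otherwise, replace the first nonconstant gate $g\in A$ by its inputs, obtaining $A'$ with $|A'|\le J$. An assignment to $A'$ induces one to $A$ by evaluating $g$. Let $P'$ consist of the assignments that induce a pattern in $P$. List $(A',P')$ with multiplicity $J$. It has the same truth value as $(A,P)$.

Each list has at most $J^2$ entries. Counting multiplicity,
$$\text{a true statement has at least }J\text{ true premises, and a false one has at most one.} \tag{13}$$
Passing to a premise decreases $(\sum_{g\in A}3^g,\ |P|)$ lexicographically, so the premise relation is acyclic.

**The hypergraph.** Put $w^*=N\lambda^2J^2$. Each statement gets its own nodes, of which $w^*$ are called *ports*.

For a true terminal statement, the nodes are the ports, joined by all pairs. For a false terminal statement, the nodes are the ports, with no hyperedges among them.

A nonterminal statement has $\lambda(\lambda-1)$ *tester* nodes, followed by layers of $\lambda,\lambda+1,\dots,w^*$ blocks. Every block has $\lambda-1$ feeders. The testers feed the first layer, each tester being used once. Each later layer is fed from the preceding one, which (9) permits because $(w+1)(\lambda-1)\le w\lambda$ for $w\ge\lambda$. The ports are the nodes $q_k$ of the blocks in the last layer.

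Finally, for each tester and each entry of its statement's list, join the tester by a pair to a port of that premise. There are at most $w^*$ triples (statement, tester, entry), and we use the index of the triple as the port number. No port is used twice, so the restriction on further hyperedges in a block holds. The construction has polynomial size and needs only logarithmic space.

**True statements.** The nodes of all true statements form a $J$-supported set. A port of a true terminal statement lies in $w^*-1\ge J$ pairs inside this set. By (13), a tester is joined to at least $J$ distinct ports of true statements. A block node has rank at least $k+\lambda-1=J$ by (B1).

**False statements.** The nodes of all false statements form a $k$-peelable set. Order the false statements with premises first. Within a nonterminal statement, take the testers, then the layers, and each block in index order.

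A port of a false terminal statement has degree at most one. When a tester is reached, the ports of its false premises have been removed. By (13), at most one of its pairs has an available representative, and it lies in one further hyperedge as a feeder. Its rank is thus at most $2\le k$. Block nodes have rank at most $k$ by (B2).

**The gap.** Call this hypergraph $H$, let $n$ be its number of nodes, and take as root a port of the output statement. By Lemma 8 with $m=1$ and $a=0$, the root's level in $H[1]$ is at least $bJ$ if the circuit outputs one, and at most $bk$ otherwise. This proves (i).

For (ii), take $m=\max\{1,an\}$. Lemma 8 shows that a twin of the root in $H[m]$ has level at least $bmJ$ in the first case. In the second case its level is at most
$$bmk+b(m-1)+an\le bm(k+2).$$
The ratio $J/(k+2)=(T(k)-1)/(k+2)$ is unbounded in $k$. Choosing a fixed $k$ for which it exceeds $\alpha$ completes the proof. □
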